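\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\prob}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of consistency for Wasserstein clustering\\ of angular measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random vectors with similar tail dependence can be grouped by comparing their angular measures. Gasser, Segers and Ragone (2026) showed that hierarchical clustering and $K$-medoids are consistent for this task when the comparison uses the $1$-Wasserstein distance in projected Aitchison coordinates. Their argument imports the consistency of the rank-based empirical angular measure. We give a short proof of the same theorem, under the same hypotheses, that needs no estimation result from extreme value theory. Ranking moves only a stochastically bounded number of observations by more than a given factor, and Aitchison coordinates are linear in the logarithms of the data. Each rank-based sum therefore lies, up to a negligible error, between two sums of independent variables, to which Chebyshev's inequality applies. One counting argument then settles both clustering procedures.

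\medskip
\noindent\textbf{Keywords:} Aitchison coordinate, Angular measure, Clustering, Order statistic, Rank transformation, Wasserstein distance
\end{abstract}

\section{Introduction}\label{sec:intro}

In climatology, hydrology and finance, one often wishes to know which sites or markets behave alike during extreme events. The angular measure describes how the components of a random vector share such an event, so it is a natural object on which to base a clustering. Because the margins are unknown, it is estimated from ranks. Ranks make the observations dependent, and this dependence is the main obstacle to proving that the clustering is consistent.

\citet{einmahl2001} studied the rank-based empirical angular measure in two dimensions, and \citet{einmahl2009} extended the analysis to other norms. \citet[proof of Proposition~3.3]{janssen2020} obtained its consistency in every dimension. They start from the theorem of \citet{huang1992} on the empirical stable tail dependence function, and extend it to continuity sets by the method of \citet{einmahl2001}. \citet{clemencon2023} derived concentration bounds by framing rank-dependent sets between deterministic ones. Recently, \citet[Section~S2.7]{quaini2026} passed from known to estimated margins for an angular second-moment matrix, by writing the relative rank error as the ratio of a uniform empirical distribution function to the identity.

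On the clustering side, exact recovery is usually deduced from a gap between within-group and between-group dissimilarities \citep{balcan2008}. \citet{ryabko2010} used such a gap to group samples by their generating law, and \citet{khalifa2026} used one to analyse linkage and medoid algorithms for Markov chains. \citet{gasser2026} joined the two lines of work by clustering angular measures with a Wasserstein distance in Aitchison coordinates. Their consistency proof takes weak convergence from \citet{janssen2020}, and converts it to Wasserstein convergence through a mapping theorem and convergence of moments. It then treats the linkages by induction, and $K$-medoids by a uniform comparison of empirical and population objectives followed by an analysis of the assignments.

We give a simpler proof of their Theorem~1, which also proves the convergence that they import. The key point is to count the observations that ranking moves by more than $\eps$ on the logarithmic scale. Over the whole sample, this count is bounded in probability, so it is negligible at every intermediate threshold. For all other observations, the radius and the value of a suitable test function change by a factor of at most $e^{\eps}$. A single two-sided inequality, equation~\eqref{eq:sandwich}, thus reduces the problem to independent summands. The empirical stable tail dependence function, the extension to continuity sets and the weak convergence of random measures all drop out. So does the population $K$-medoids objective: one wrong assignment already costs more than an entire correct solution.

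The ingredients have precedents. Our rank lemma is a counting form of the classical ratio limit theorems for uniform samples \citep{wellner1978,shorack1986}, and its use is closest to that of \citet{quaini2026}. The two-sided inequality is a test-function version of the framing idea mentioned above. The passage through a gap and the induction for the linkages are standard, and are also those of \citet{gasser2026}. Our contribution is the short route from the hypotheses to the theorem.

\section{Methods}\label{sec:methods}

\subsection{Statistical framework}

We recall the setting of \citet[Section~2]{gasser2026} and keep their notation. Fix $n\geq1$ and $p\geq2$. For each $i\in\{1,\ldots,n\}$, the data $X_{i,1},\ldots,X_{i,T}$ are independent copies of a vector in $\Rset^p$. Its marginal distribution functions $F_i^{(j)}$ are continuous, and its copula is attracted to an extreme-value copula. Samples with different indices $i$ may depend on one another. A map $g$ from $\{1,\ldots,n\}$ onto $\{1,\ldots,K\}$ defines a partition $\mathcal P$ into latent groups.

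\subsection{Angular measure}

The observations on the Pareto scale and their rank-based versions have components
\[
Z_{i,t}^{(j)}=\frac{1}{1-F_i^{(j)}\bigl(X_{i,t}^{(j)}\bigr)},
\qquad
\widehat Z_{i,t}^{(j)}=\frac{T+1}{T+1-\operatorname{rank}\bigl(X_{i,t}^{(j)}\bigr)},
\]
with ranks taken over $t=1,\ldots,T$. Ties have probability zero. Put $R_{i,t}=\|Z_{i,t}\|_1$ and $\Theta_{i,t}=Z_{i,t}/R_{i,t}$, and define $\widehat R_{i,t}$ and $\widehat\Theta_{i,t}$ from $\widehat Z_{i,t}$ in the same way. The angles lie in the open simplex $\Delta_{p-1}^{\circ}=\{\theta\in(0,1)^p:\|\theta\|_1=1\}$.

The condition on the copula is equivalent to standard multivariate regular variation of $Z_{i,1}$ \citep[Chapter~5]{resnick1987}. In polar form, this means that, as $r\to\infty$,
\begin{equation}\label{eq:rv}
r\prob(R_{i,1}>r)\longrightarrow c_i\in(0,\infty),
\qquad
\prob(\Theta_{i,1}\in\cdot\mid R_{i,1}>r)\longrightarrow H_i\quad\text{weakly}.
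\end{equation}
The probability measure $H_i$ on the closed simplex is the angular measure.

\subsection{Aitchison coordinates}

Let $Q$ be a $(p-1)\times p$ matrix whose rows are orthonormal and orthogonal to $(1,\ldots,1)$, for instance the Helmert basis used by \citet{gasser2026}. With logarithms taken componentwise, the Aitchison coordinate map \citep{egozcue2003} is $\mathcal A(\theta)=Q\log\theta$. The usual centring of $\log\theta$ has no effect, since $Q$ annihilates constant vectors. For the same reason,
\begin{equation}\label{eq:linear}
\mathcal A\bigl(z/\|z\|_1\bigr)=Q\log z,\qquad z\in(0,\infty)^p.
\end{equation}
The map $\mathcal A:\Delta_{p-1}^{\circ}\to\Rset^{p-1}$ is a homeomorphism, with inverse $a\mapsto\exp(Q^{\top}a)/\|\exp(Q^{\top}a)\|_1$.

For $M>0$, let $\Pi_M$ be the nearest-point projection of $\Rset^{p-1}$ onto $\mathcal B_M=\{a:\|a\|_2\leq M\}$. Both $Q$ and $\Pi_M$ are $1$-Lipschitz for the Euclidean norm. Write
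\[
Y_{i,t}=\Pi_M\mathcal A(\Theta_{i,t}),\qquad
\widehat Y_{i,t}=\Pi_M\mathcal A(\widehat\Theta_{i,t}).
\]
Given a threshold $r_{i,T}$, the projected empirical measure is
\[
\widehat G_{i,T}^{(M)}=\frac1{k_{i,T}}\sum_{t=1}^T\ind\{\widehat R_{i,t}>r_{i,T}\}\,\delta_{\widehat Y_{i,t}},
\qquad
k_{i,T}=\sum_{t=1}^T\ind\{\widehat R_{i,t}>r_{i,T}\}.
\]
It is well defined whenever $r_{i,T}\leq T$, because $\max_t\widehat Z_{i,t}^{(1)}=T+1$.

\subsection{Wasserstein distance}

The dissimilarity between samples $i$ and $l$ is
\[
\widehat d_{il}=W_1\bigl(\widehat G_{i,T}^{(M)},\widehat G_{l,T}^{(M)}\bigr),
\]
where $W_1$ is the $1$-Wasserstein metric with Euclidean cost. For probability measures $\mu,\nu$ on $\mathcal B_M$, Kantorovich--Rubinstein duality \citep[Remark~6.5]{villani2009} states that $W_1(\mu,\nu)$ is the supremum of $|\int f\dd(\mu-\nu)|$ over all $1$-Lipschitz $f$. Adding a constant to $f$ changes nothing, and $\mathcal B_M$ has diameter $2M$. Hence, with $L=2M+1$,
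\begin{equation}\label{eq:dual}
W_1(\mu,\nu)=\sup_{f\in\mathcal F}\Bigl|\int f\dd(\mu-\nu)\Bigr|,
\qquad
\mathcal F=\{f:\mathcal B_M\to[1,L]\ :\ f\text{ is $1$-Lipschitz}\}.
\end{equation}
We normalize by $f\geq1$ so that $\log f$ is $1$-Lipschitz as well.

\section{Consistency of Clustering Procedures}\label{sec:consistency}

Within the framework of Section~\ref{sec:methods}, the hypotheses of \citet{gasser2026} are the following.

\begin{assumption}\label{as:limit}
Every $H_i$ gives full mass to $\Delta_{p-1}^{\circ}$.
\end{assumption}

\begin{assumption}\label{as:threshold}
The thresholds are $r_{i,T}=T/\ell_{i,T}$, where $\ell_{i,T}\to\infty$ and $\ell_{i,T}/T\to0$ as $T\to\infty$.
\end{assumption}

\begin{assumption}\label{as:groups}
We have $g(i)=g(l)$ if and only if $H_i=H_l$.
\end{assumption}

\begin{assumption}\label{as:K}
The procedures are given the true value of $K$, which does not vary with $T$.
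\end{assumption}

Define the image measures $G_i=\mathcal A_{\#}H_i$ and $G_i^{(M)}=(\Pi_M)_{\#}G_i$. The first lemma corresponds to Lemma~1 of \citet{gasser2026}; we prove it again below.

\begin{lemma}[Large radii separate the groups]\label{lem:radius}
Under Assumptions~\ref{as:limit} and~\ref{as:groups}, there is a finite $M_0>0$ such that every $M\geq M_0$ satisfies
\begin{equation}\label{eq:ident}
G_i^{(M)}=G_l^{(M)}\iff g(i)=g(l),\qquad 1\leq i,l\leq n.
\end{equation}
\end{lemma}

The second lemma contains all that we need about ranks. It involves neither the threshold nor the copula.

\begin{lemma}[Ranking displaces few observations]\label{lem:ranks}
For every $i$ and every $\eps>0$, the count
\[
N_{i,T}(\eps)=\#\bigl\{t\leq T:\|\log\widehat Z_{i,t}-\log Z_{i,t}\|_2>\eps\bigr\}
\]
is bounded in probability as $T\to\infty$.
\end{lemma}

\begin{theorem}[Gasser, Segers and Ragone]\label{thm:main}
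Suppose that Assumptions~\ref{as:limit}--\ref{as:K} hold. Fix any $M>0$ satisfying~\eqref{eq:ident}, in particular any $M\geq M_0$. Let $\widehat{\mathcal P}_T^{(M)}$ be computed from $(\widehat d_{il})$ in one of two ways, with ties broken arbitrarily:
\begin{enumerate}
\item[(i)] agglomerate by single, complete or average linkage until $K$ clusters remain;
\item[(ii)] minimize $\sum_{i=1}^n\min_{s\in\mathcal S}\widehat d_{is}$ over the sets $\mathcal S\subseteq\{1,\ldots,n\}$ of size $K$, and assign each index to a nearest member of the minimizing set.
\end{enumerate}
Then $\prob\{\widehat{\mathcal P}_T^{(M)}=\mathcal P\}\to1$ as $T\to\infty$.
\end{theorem}

Section~\ref{sec:proofs} of the Supplementary Material below proves all three statements in full.

\section{Conclusion}

The consistency of projected Wasserstein--Aitchison clustering follows from textbook facts. The strong law for exponential variables controls the ranks, Chebyshev's inequality controls the exceedances, and duality with the Arzel\`a--Ascoli theorem gives convergence in $W_1$. Extreme value theory enters only through the model assumption~\eqref{eq:rv}.

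As in \citet{gasser2026}, the radius $M$ stays fixed while $T$ grows. The projection makes the test functions bounded and their class compact. We make no claim about the unprojected distance, for which the angles near the boundary of the simplex would need separate control.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of the consistency results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Equal angular measures have equal images. If $H_i\neq H_l$, then $G_i(B)\neq G_l(B)$ for some Borel set $B$, because $\mathcal A$ is a homeomorphism. Since $\Pi_M$ fixes every point of $\mathcal B_M$,
\[
|G_i^{(M)}(B)-G_i(B)|\leq1-G_i(\mathcal B_M)\longrightarrow0,\qquad M\to\infty,
\]
and likewise for $l$. So $G_i^{(M)}(B)\neq G_l^{(M)}(B)$ for all large $M$, and one $M_0$ serves the finitely many pairs.
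\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
Drop the index $i$ and put $\eta=\eps/\sqrt p$. It suffices to bound, for each coordinate $j$, the number of $t$ with $|\log(\widehat Z_t^{(j)}/Z_t^{(j)})|>\eta$.

The variables $1/Z_t^{(j)}$ are independent and uniform on $(0,1)$. Let $V_{(1)}<\cdots<V_{(T)}$ be their order statistics. The observation that gives $V_{(k)}$ has rank $T+1-k$, so its ratio $\widehat Z_t^{(j)}/Z_t^{(j)}$ is $(T+1)V_{(k)}/k$. Let $\Gamma_1,\Gamma_2,\ldots$ be the partial sums of independent standard exponential variables. The vector $(V_{(k)})_{k\leq T}$ has the law of $(\Gamma_k/\Gamma_{T+1})_{k\leq T}$ \citep[Chapter~8]{shorack1986}. The $T$ log-ratios, listed by $k$, are therefore jointly distributed as
\[
\log\frac{\Gamma_k}{k}-\log\frac{\Gamma_{T+1}}{T+1},\qquad k=1,\ldots,T.
\]
By the strong law of large numbers, there is an almost surely finite random integer $N$ such that $|\log(\Gamma_k/k)|\leq\eta/2$ for all $k>N$. Only the displayed terms with $k\leq N$ can exceed $\eta$ in absolute value, and $N$ does not depend on $T$.
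\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Limits of random variables are in probability, as $T\to\infty$.

\medskip
\noindent\textit{Step 1: Convergence for one test function.}

Fix a sample and drop its index $i$. For $f\in\mathcal F$ and $x>0$, put $I=c\int f\dd G^{(M)}$ and
\[
S_T(x)=\frac1{\ell_T}\sum_{t=1}^Tf(Y_t)\ind\{R_t>xr_T\},
\qquad
\widehat S_T=\frac1{\ell_T}\sum_{t=1}^Tf(\widehat Y_t)\ind\{\widehat R_t>r_T\}.
\]
The function $f\circ\Pi_M\circ\mathcal A$ is bounded and continuous on the open simplex, which carries $H$. Since $T/\ell_T=r_T\to\infty$, equation~\eqref{eq:rv} gives
\[
\E S_T(x)=r_T\prob(R_1>xr_T)\,\E\{f(Y_1)\mid R_1>xr_T\}\longrightarrow I/x.
\]
The sum $S_T(x)$ has independent terms in $[0,L/\ell_T]$, so its variance is at most $(L/\ell_T)\E S_T(x)\to0$. By Chebyshev's inequality, $S_T(x)\to I/x$.

Fix $\eps>0$, and let $t$ satisfy $\|\log\widehat Z_t-\log Z_t\|_2\leq\eps$. Each coordinate changes by a factor in $[e^{-\eps},e^{\eps}]$, so $\widehat R_t/R_t$ lies in that interval. So does $f(\widehat Y_t)/f(Y_t)$, because $\|\widehat Y_t-Y_t\|_2\leq\eps$ by~\eqref{eq:linear} and $\log f$ is $1$-Lipschitz. Thus
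\[
e^{-\eps}f(Y_t)\ind\{R_t>e^{\eps}r_T\}
\leq f(\widehat Y_t)\ind\{\widehat R_t>r_T\}
\leq e^{\eps}f(Y_t)\ind\{R_t>e^{-\eps}r_T\}.
\]
For each of the other $N_T(\eps)$ indices, either inequality can fail by at most $L$. Summing over $t$ yields
\begin{equation}\label{eq:sandwich}
e^{-\eps}S_T(e^{\eps})-\frac{LN_T(\eps)}{\ell_T}
\leq\widehat S_T\leq
e^{\eps}S_T(e^{-\eps})+\frac{LN_T(\eps)}{\ell_T}.
\end{equation}
By Lemma~\ref{lem:ranks}, $N_T(\eps)/\ell_T\to0$, so the two bounds converge to $e^{-2\eps}I$ and $e^{2\eps}I$. As $\eps$ is arbitrary, $\widehat S_T\to I$. The case $f=1$ reads $k_T/\ell_T\to c>0$, and division gives
\[
\int f\dd\widehat G_T^{(M)}=\frac{\widehat S_T}{k_T/\ell_T}\longrightarrow\int f\dd G^{(M)}.
\]

\medskip
\noindent\textit{Step 2: A gap between the dissimilarities.}

For $\delta>0$, the Arzel\`a--Ascoli theorem provides a finite $\delta$-net $\mathcal F_\delta\subset\mathcal F$ in the supremum norm. By~\eqref{eq:dual},
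\[
W_1\bigl(\widehat G_{i,T}^{(M)},G_i^{(M)}\bigr)
\leq2\delta+\max_{f\in\mathcal F_\delta}\Bigl|\int f\dd\bigl(\widehat G_{i,T}^{(M)}-G_i^{(M)}\bigr)\Bigr|.
\]
The maximum tends to zero by Step~1, and $\delta$ is arbitrary, so the left side tends to zero. By the triangle inequality, $\widehat d_{il}\to W_1(G_i^{(M)},G_l^{(M)})$. By~\eqref{eq:ident}, these finitely many limits are zero within groups and positive between groups. Choose $b>0$ below all the positive ones. With probability tending to one, all pairs satisfy
\begin{equation}\label{eq:gap}
\widehat d_{il}<b/n\quad\text{if }g(i)=g(l),
\qquad
\widehat d_{il}>b\quad\text{if }g(i)\neq g(l).
\end{equation}

\medskip
\noindent\textit{Step 3: Neither procedure mixes two groups.}

Assume~\eqref{eq:gap}. Call a partition \emph{pure} if each of its blocks lies within one latent group. Each of the $K$ groups then contains a block, so a pure partition with at most $K$ blocks equals $\mathcal P$. It is enough to show that both outputs are pure.

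Procedure (i) starts from singletons, which are pure. A pure partition with more than $K$ blocks has two blocks in the same group. A linkage is a minimum, maximum or mean of dissimilarities, so it is below $b$ for these two blocks and above $b$ for blocks in different groups. The next merge therefore preserves purity.

In procedure (ii), choosing one medoid from each group costs less than $n\cdot b/n=b$. An optimal set also costs less than $b$, and hence so does each term of its cost. Every index is thus within $b$ of its assigned medoid, and belongs to the group of that medoid.
\end{proof}

\end{document}
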